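\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[english]{babel}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\tr}{trace}
\newcommand{\head}[1]{\par\vspace{4mm}\noindent\textbf{#1}}
\newcommand{\bib}[1]{\par\vspace{2mm}\noindent\textsc{#1}}
\newcommand{\fin}{\hfill$\square$}

\title{Smallest matrix mixing measures of spherical\\ Gaussian scale mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $V$ be a random positive definite matrix of order $n\geq2$, independent of $Z\sim N(0,I_n)$. Suppose that $V^{1/2}Z$ is spherical although $V$ is not almost surely a multiple of $I_n$. We show that the values of $V$ span a linear space of dimension at least $\kappa(n)+2$, where $\kappa(n)$ is the least $k$ with $k+\rho(k)\geq n$ and $\rho$ is the Hurwitz--Radon function. This bound is attained for every spherical mixture whose mixing measure is not unique. We also treat curved families. If $V$ is a Lipschitz function of $k$ independent uniform variables and stays away from the multiples of $I_n$, then $k\geq n/2$. For closed $C^2$ submanifolds with a positive continuous density, dimension $n/2$ occurs exactly when $n=2,4,8,16$. Under a further nondegeneracy condition, their least dimension is $\kappa(n)$ for all $n$.

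\noindent\textsc{Keywords:} Gaussian scale mixture, identifiability, spherical distribution, Hurwitz--Radon function, Hopf map.
\newline\textsc{AMS Classification MSC2020:} Primary 62H05, Secondary 62E10, 15A63.
\end{abstract}

\section{Introduction}

Fix $n\geq2$, and let $V\sim\mu$ be a random positive definite matrix of order $n$, independent of $Z\sim N(0,I_n)$. The law of $V^{1/2}Z$ is a Gaussian scale mixture, and $\mu$ is one of its mixing measures. Its characteristic function is $s\mapsto\E(e^{-s^*Vs/2})$, where $s^*$ is the transpose of $s$. Hence the mixture is spherical, that is, invariant under the orthogonal group $\mathbb O(n)$, if and only if there is a probability $\nu$ on $(0,\infty)$ such that
\begin{equation}\label{SPH}
s^*Vs\sim\nu\qquad\text{for all }s\text{ in the unit sphere }S^{n-1}.
\end{equation}
The laws $\mu$ satisfying \eqref{SPH} form a convex set $\M(\nu)$, which is the set of all mixing measures of this mixture. One of them is the law of $\Lambda I_n$ with $\Lambda\sim\nu$. We call all the others \emph{nonscalar}.

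Letac and Massam (2020, Theorem 4.2) showed that any $\mu$ invariant under conjugation by $\mathbb O(n)$ belongs to some $\M(\nu)$, so that mixing measures are not identifiable. An invariant nonscalar measure is large: its support spans all the symmetric matrices, a space of dimension $n(n+1)/2$. Our aim is to find how far this can be reduced. How small can a family of covariance matrices be, if mixing over it is to imitate a random scalar?

Section 2 reviews earlier work and the Hopf construction, and defines an integer $\kappa=\kappa(n)$ between $n/2$ and $n-1$. Section 3 solves the problem for linear families, with no assumption on $\mu$. Theorem 3.1 says which $\M(\nu)$ have a nonscalar element and shows that the least linear dimension is then $\kappa+2$. It also describes the nonscalar measures of the least possible affine dimension, which is $\kappa+1$. For instance, a Student law in $\R^{16}$ has a nonscalar mixing measure in a linear space of dimension $10$, rather than $136$, and none in a smaller one.

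In Section 4 the support is any compact set that avoids the multiples of $I_n$. Theorem 4.1 shows that $\mu$ has upper local dimension at least $n/2$ at some point of its support. Section 5 deals with $C^2$ models on closed manifolds with a positive continuous density. Theorem 5.1 shows that dimension $n/2$ occurs exactly for $n=2,4,8,16$, and that the least dimension is $\kappa$ if one of the functions $v\mapsto s^*vs$ is required to have nondegenerate minima.

\section{Identifiability and quadratic maps between spheres: a review}

Gaussian mixtures with finitely many components are identifiable within their class (Yakowitz and Spragins, 1968). For infinite mixtures, identifiability depends on the geometry of the set of parameters. Nguyen and Nguyen (2026) study this dependence for location-scale mixtures on the line. For random projections, the moment form of \eqref{SPH} defines the tight $p$-fusion frames of Bachoc and Ehler (2013), who obtain examples from complex and quaternionic projective spaces. We know of no earlier lower bound that grows with $n$ for the dimension of a nonscalar element of $\M(\nu)$.

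If $k$ is an odd multiple of $2^{4\alpha+\beta}$ with $0\leq\beta\leq3$, the Hurwitz--Radon number of $k$ is $\rho(k)=8\alpha+2^\beta$. A bilinear map $b$ is \emph{nonsingular} if $b(x,y)=0$ implies $x=0$ or $y=0$. We use two classical theorems, in which $m,k\geq1$.
\begin{itemize}
\item[(HR)] If $m\leq\rho(k)$, there is a bilinear $b:\R^m\times\R^k\to\R^k$ with $\|b(x,y)\|=\|x\|\,\|y\|$ (Radon, 1922; Hurwitz, 1923).
\item[(A)] If there is a nonsingular bilinear map $\R^m\times\R^k\to\R^k$, then $m\leq\rho(k)$ (Adams, 1962; Adams, Lax and Phillips, 1965).
\end{itemize}
Define
\begin{equation}\label{KAPPA}
\kappa=\kappa(n)=\min\{k\geq1\ ;\ k+\rho(k)\geq n\}.
\end{equation}
Its first values are
\[
\begin{array}{c|ccccccc}
n&2&3\text{--}4&5\text{--}8&9\text{--}16&17\text{--}25&26\text{--}32&33\text{--}42\\\hline
\kappa(n)&1&2&4&8&16&24&32
\end{array}
\]
Since $1\leq\rho(k)\leq\min(k,\,2\log_2k+2)$, we have
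\[
\max(n/2,\ n-2\log_2n-2)\leq\kappa\leq n-1.
\]
Since $\rho(k)=k$ exactly for $k=1,2,4,8$, we have $\kappa=n/2$ exactly for $n=2,4,8,16$.

Let $\mathcal S$ be the space of real symmetric matrices of order $n$, with norm $\|v\|=(\tr v^2)^{1/2}$, and let $\mathcal P\subset\mathcal S$ be the positive definite cone. Supports are taken in $\mathcal S$. We say that $A_0,\ldots,A_\kappa\in\mathcal S$ form a \emph{Hopf system} if
\[
Q(s)=(s^*A_0s,\ldots,s^*A_\kappa s)
\]
maps $S^{n-1}$ onto $S^\kappa$. Such systems exist. Indeed $1\leq n-\kappa\leq\rho(\kappa)$, so we may write $s=(x,y)\in\R^{n-\kappa}\times\R^\kappa$, take $b$ from (HR), and use the Hopf construction
\begin{equation}\label{HOPF}
Q(x,y)=\left(\|x\|^2-\|y\|^2,\ 2b(x,y)\right).
\end{equation}
This map is onto because $b(x,\cdot)$ is an orthogonal transformation when $\|x\|=1$.

Given a Hopf system and $\xi\in\R^{\kappa+1}$, put $A(\xi)=\sum_i\xi_iA_i$. Then $s^*A(\xi)s=\langle\xi,Q(s)\rangle$, so the extreme eigenvalues of $A(\xi)$ are $\pm\|\xi\|$. Consequently $I_n,A_0,\ldots,A_\kappa$ are linearly independent, and $\tau I_n+A(\xi)$ is in $\mathcal P$ if and only if $\tau>\|\xi\|$. Now let $(\tau,\xi)$ be random, with $\tau>\|\xi\|$ and $(\tau,u\xi)\sim(\tau,\xi)$ for all $u\in\mathbb O(\kappa+1)$. Then
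\begin{equation}\label{MODEL}
V=\tau I_n+A(\xi)\quad\text{satisfies \eqref{SPH}, where $\nu$ is the law of }\tau+\xi_0.
\end{equation}
For instance, let $n=4$, let $b$ be the product of complex numbers and let $\xi$ be uniform on $S^2$. The matrix
\[
V=\begin{pmatrix}2+\xi_0&0&\xi_1&\xi_2\\0&2+\xi_0&\xi_2&-\xi_1\\
\xi_1&\xi_2&2-\xi_0&0\\\xi_2&-\xi_1&0&2-\xi_0\end{pmatrix}
\]
gives the same mixture as $\Lambda I_4$ with $\Lambda$ uniform on $[1,3]$.

Following work of Wood (1968), Yiu (1994) proved that $\kappa(n)$ is the least dimension of a sphere receiving a nonconstant quadratic map from $S^{n-1}$. When $V$ has second moments, part 2 of Theorem 3.1 below can be deduced from his theorem by computing the variance of $s^*Vs$. Our proof of that part needs no moments. It borrows from Yiu (1986, 1994) the idea that the fibres of such a map are great spheres carrying nonsingular bilinear maps. The use of (A) on families of flat or totally geodesic leaves, which returns in Section 5, also appears in Ferus (1970) and in Ovsienko and Tabachnikov (2013). Second moments give no bound for a curved support, since a curve can span $\mathcal S$, and Section 4 uses a different argument.

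\section{Nonscalar mixing measures in a linear space}

Denote by $d(\mu)$ the dimension of the affine hull of the support of $\mu$.

\head{Theorem 3.1.} Let $n\geq2$ and let $\nu$ be a probability on $(0,\infty)$.
\begin{enumerate}
\item $\M(\nu)$ has a nonscalar element if and only if $\nu(d\lambda)\geq c\,\mathbf 1_J(\lambda)d\lambda$ for some $c>0$ and some interval $J$ of positive length.
\item Every nonscalar $\mu\in\M(\nu)$ satisfies $d(\mu)\geq\kappa+1$.
\item For such a $\mu$, equality holds if and only if $\mu$ is the law of $\tau I_n+A(\xi)$, where $\tau$ is a constant, $(A_i)$ is a Hopf system and $\xi$ is spherical in $\R^{\kappa+1}$. In that case $\mu$ has bounded support and is an extreme point of $\M(\nu)$.
\item If the condition of part 1 holds, the least dimension of a linear subspace of $\mathcal S$ carrying a nonscalar element of $\M(\nu)$ is exactly $\kappa+2$.
\end{enumerate}

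The proof needs some notation and a lemma. Let $V\sim\mu$, with $\mu\in\M(\nu)$ nonscalar. Let $\LL$ be the vector space spanned by the constant $1$ and the entries of $V$, where almost surely equal variables are identified. Thus $\dim\LL=d(\mu)+1$. For $x,y\in\R^n$ consider the elements
\[
B(x,y)=x^*Vy,\qquad h_x=x^*Vx
\]
of $\LL$. For $x\in S^{n-1}$ define
\begin{gather*}
E_x=\{y\in\R^n\ ;\ B(x,y)=\langle x,y\rangle h_x\},\qquad r(x)=n-\dim E_x,\\
\T_x=\{B(x,y)\ ;\ y\perp x\}.
\end{gather*}
The linear space $E_x$ contains $x$. Note also that $\nu$ is not a Dirac mass, since otherwise polarization would make $V$ a constant multiple of $I_n$.

\head{Lemma 3.2.} Let $x\in S^{n-1}$.
\begin{enumerate}
\item Every unit vector $x'\in E_x$ satisfies $h_{x'}=h_x$ and $E_{x'}=E_x$. Moreover $r(x)\geq1$, and $B(x,\cdot)$ is a bijection from $E_x^\perp$ onto $\T_x$.
\item If $\alpha+\beta h_x\in\T_x$ with $\alpha,\beta$ real, then $\alpha=\beta=0$.
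\item Suppose that a subspace $\T\subset\LL$ of dimension $r(x)+2$ contains $1$, $h_x$, and $\T_{x'}$ for every unit vector $x'\in E_x$. Then $r(x)\geq\kappa$.
\end{enumerate}

\head{Proof.} Let $z$ be a unit vector of $E_x$ orthogonal to $x$. Since $B(x,z)=0$, we have $h_{(x+z)/\sqrt2}=(h_x+h_z)/2$. The variables $h_x$, $h_z$ and $(h_x+h_z)/2$ therefore all have law $\nu$, and
\[
\E\left((e^{-h_x/2}-e^{-h_z/2})^2\right)=\E(e^{-h_x})+\E(e^{-h_z})-2\E(e^{-(h_x+h_z)/2})=0.
\]
Hence $h_z=h_x$. It follows that $h_y=\|y\|^2h_x$ for all $y\in E_x$, and by polarization that $B(y,y')=\langle y,y'\rangle h_x$ on $E_x\times E_x$. For a unit vector $x'\in E_x$ this gives $h_{x'}=h_x$ and $E_x\subset E_{x'}$. Then $x\in E_{x'}$, and exchanging the roles gives $E_x=E_{x'}$. If $E_x$ were $\R^n$ we would have $V=h_xI_n$, so $r(x)\geq1$. The kernel of $B(x,\cdot)$ on $x^\perp$ is $E_x\cap x^\perp$, whose orthogonal complement in $x^\perp$ is $E_x^\perp$. This proves part 1.

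For part 2, suppose that $B(x,y)=\alpha+\beta h_x$ with $y\perp x$, and let $L(u)=\int e^{-u\lambda}\nu(d\lambda)$. Since $h_y\geq0$, we have for $u>0$ and small real $t$
\[
L\big(u(1+t^2\|y\|^2)\big)=\E(e^{-uh_{x+ty}})\leq\E(e^{-u(h_x+2tB(x,y))})=e^{-2ut\alpha}L\big(u(1+2t\beta)\big).
\]
The two outer members are differentiable in $t$ and agree at $t=0$, so their derivatives agree there. This reads $\int(\alpha+\beta\lambda)e^{-u\lambda}\nu(d\lambda)=0$ for all $u>0$. Thus $\alpha+\beta\lambda=0$ for $\nu$-almost all $\lambda$. As $\nu$ is not a Dirac mass, $\alpha=\beta=0$.

For part 3, put $r=r(x)$. By parts 1 and 2, applied at each unit vector of $E_x$, the map
\[
E_x\times E_x^\perp\longrightarrow\T/\mathrm{span}(1,h_x)
\]
induced by $B$ is nonsingular. The three spaces have dimensions $n-r$, $r$ and $r$. Theorem (A) gives $n-r\leq\rho(r)$, and so $r\geq\kappa$. \fin

\head{Proof of Theorem 3.1.} We start with part 1. Let $\mu\in\M(\nu)$ be nonscalar. Its support contains a matrix $v_0$ having orthonormal eigenvectors $x,y$ with different eigenvalues. Put $s(\theta)=x\cos\theta+y\sin\theta$ for $0\leq\theta\leq\pi/2$. For all $v$ in a small neighbourhood $O$ of $v_0$, the function $\theta\mapsto s(\theta)^*vs(\theta)$ has Lipschitz constant at most some fixed $C$, and its range contains a fixed interval $J$ of positive length. The preimage of a Borel set $D\subset J$ therefore has length at least $|D|/C$. Taking $\theta$ uniform and independent of $V$ in \eqref{SPH}, we get $\nu(D)\geq2\mu(O)|D|/(\pi C)$.

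Conversely, assume the condition of part 1. We may take $J=[\alpha,\alpha+3\delta]$ with $\alpha,\delta>0$. In \eqref{MODEL}, let $\tau$ be uniform on $[\alpha+\delta,\alpha+2\delta]$, and let $\xi$ be independent of $\tau$ and uniform on the sphere of radius $\delta$. We obtain a nonscalar $\mu_1\in\M(\nu_1)$, where $\nu_1$ is carried by $J$ and has density at most $1/\delta$. The measure $\nu-c\delta\nu_1$ is nonnegative. Adding its image under $\lambda\mapsto\lambda I_n$ to $c\delta\mu_1$ gives a nonscalar element of $\M(\nu)$. This element is carried by the span of $I_n,A_0,\ldots,A_\kappa$.

For part 2, choose $x\in S^{n-1}$ for which $r=r(x)$ is maximal. The space $E_s$ is the kernel of the linear map $y\mapsto B(s,y)-\langle s,y\rangle h_s$, which depends smoothly on $s$ and has rank $r(s)$. By maximality this rank is constant near $x$, so $E_s$ depends smoothly on $s$ near $x$. Let $y\perp x$, and let $x'$ be a unit vector of $E_x$. Take a smooth curve $x(t)$ in $S^{n-1}$ with $x(0)=x$ and $\dot x(0)=y$. Take then a smooth curve of unit vectors $x'(t)\in E_{x(t)}$ with $x'(0)=x'$. By Lemma 3.2, $h_{x(t)}=h_{x'(t)}$. Differentiating in $\LL$ gives
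\[
B(x,y)=B(x',\dot x'(0))\in\T_{x'}.
\]
Thus $\T_x\subset\T_{x'}$, with equality because both spaces have dimension $r$. Part 3 of the lemma applies to $\T=\R1\oplus\R h_x\oplus\T_x$, and
\begin{equation}\label{CHAIN}
d(\mu)+1=\dim\LL\geq r+2\geq\kappa+2.
\end{equation}

For part 3, suppose that $d(\mu)=\kappa+1$. By \eqref{CHAIN} the maximum of $r(s)$ is $\kappa$. Identify $\LL/\R1$ with $\R^{\kappa+1}$, and write $\bar h$ for the class of $h$. Since $\nu$ is not a Dirac mass, $\bar h_s\neq0$, and we can define the smooth map
\[
\psi:S^{n-1}\to S^\kappa,\qquad\psi(s)=\bar h_s/\|\bar h_s\|.
\]
The image of its differential at $s$ is the orthogonal projection of $\bar\T_s$ on $\psi(s)^\perp$. By part 2 of the lemma, it has dimension $r(s)$. In particular the compact set $\Gamma=\psi(S^{n-1})$ has interior points.

We claim that $\Gamma=S^\kappa$. Let $\Sigma$ be the image under $\psi$ of the closed, possibly empty, set $\{s\,;\,r(s)\leq\kappa-2\}$. A $C^\infty$ map sends the points where its rank is at most $j$ to a set of Hausdorff dimension at most $j$ (Federer, 1969, Theorem 3.4.3). So $S^\kappa\setminus\Sigma$ is open, dense and connected. If the claim fails, this set meets both $\Gamma$ and its complement, and hence contains a boundary point of $\Gamma$. Take $\zeta\in S^\kappa\setminus\Gamma$ very close to that point, and let $\eta$ be a point of $\Gamma$ nearest to $\zeta$. Then $\eta\notin\Sigma$ and $\zeta\neq\pm\eta$.

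The function $s\mapsto\langle\psi(s),\zeta\rangle$ is maximal at every $x\in\psi^{-1}(\eta)$. At such an $x$ the differential of $\psi$ takes its values in $\{\eta,\zeta\}^\perp$, which has dimension $\kappa-1$. As $\eta\notin\Sigma$, we get $r(x)=\kappa-1$. Let $\T$ be the preimage in $\LL$ of $\R\eta\oplus\{\eta,\zeta\}^\perp$. It has dimension $\kappa+1=r(x)+2$, and it contains $1$, $h_x$ and $\T_x$ for all $x\in\psi^{-1}(\eta)$. The unit vectors of $E_x$ are also in $\psi^{-1}(\eta)$. Part 3 of the lemma now gives $\kappa-1\geq\kappa$, a contradiction. The claim is proved.

By the claim, for each unit vector $x$ there are a unit vector $y$ and $\beta>0$ such that $h_x+\beta h_y$ is constant. Both terms are positive, so $h_x$ is bounded. Thus $V$ is bounded. Let $\tau$ and $\sigma^2>0$ be the mean and the variance of $\nu$. By \eqref{SPH}, $\E(V)=\tau I_n$. Choose a basis $\xi_0,\ldots,\xi_\kappa$ of the centered elements of $\LL$, made of uncorrelated variables of variance $\sigma^2$, and write $V=\tau I_n+\sum_i\xi_iA_i$. Then
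\[
h_s=\tau+\langle\xi,Q(s)\rangle,\qquad Q(s)=(s^*A_is)_{0\leq i\leq\kappa},\qquad s\in S^{n-1}.
\]
Comparing variances gives $\|Q(s)\|=1$. By the claim $Q(S^{n-1})$ meets every ray from the origin, so $(A_i)$ is a Hopf system. The law of $\langle\xi,\eta\rangle$ is then the same for all $\eta\in S^\kappa$, which means that $\xi$ is spherical.

Conversely, if a nonscalar $\mu$ has this form, then $\xi$ is not almost surely zero, and $d(\mu)=\kappa+1$. Suppose that $\mu=(\mu'+\mu'')/2$ with $\mu',\mu''\in\M(\nu)$. Both measures are carried by $\tau I_n+A(\R^{\kappa+1})$, and under both we have $\tau+\langle\xi,\eta\rangle\sim\nu$ for all $\eta\in S^\kappa$. The Cram\'er--Wold theorem gives $\mu'=\mu''$, so $\mu$ is extreme.

It remains to prove part 4. If $d(\mu)\geq\kappa+2$, the linear span of the support has dimension at least $\kappa+2$. If $d(\mu)=\kappa+1$, this span has the basis $I_n,A_0,\ldots,A_\kappa$. The measure built for part 1 shows that $\kappa+2$ is attained. \fin

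\head{Example 1.} Let $p>n/2$ and $q=p-n/2$. The Student density proportional to $(1+\|x\|^2)^{-p}$ corresponds to
\[
\nu(d\lambda)\propto\lambda^{-q-1}e^{-1/(2\lambda)}d\lambda.
\]
In their Example 4, Letac and Massam represent it by an inverse Wishart law on $\mathcal P$. Here is a nonscalar representation of least linear dimension. In \eqref{MODEL}, give $(\tau,\xi)$ a density proportional to
\[
\Delta^{-q-\kappa-1}e^{-\tau/\Delta},\qquad\Delta=\tau^2-\|\xi\|^2,
\]
on the cone $\tau>\|\xi\|$. In the coordinates $\lambda=\tau+\xi_0>0$, $\Delta>0$ and $z=(\xi_1,\ldots,\xi_\kappa)\in\R^\kappa$ we have
\[
\frac{\tau}{\Delta}=\frac1{2\lambda}+\frac{\lambda}{2\Delta}+\frac{\|z\|^2}{2\lambda\Delta},\qquad d\tau\,d\xi=\frac{d\lambda\,d\Delta\,dz}{2\lambda}.
\]
Integrating first in $z$, we find that $\lambda$ has a density proportional to
\[
\lambda^{\frac\kappa2-1}e^{-\frac1{2\lambda}}\int_0^\infty\Delta^{-q-\frac\kappa2-1}e^{-\frac\lambda{2\Delta}}d\Delta\ \propto\ \lambda^{-q-1}e^{-\frac1{2\lambda}},
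\]
as required. For $n=2$ we recover the inverse Wishart law. For $n=4,8,16$ the dimension is $4,6,10$ instead of $10,36,136$. Since $\nu$ has unbounded support, part 3 shows that no affine space of smaller dimension will do either.

\head{Remarks.}
\begin{enumerate}
\item Letac and Massam (2020, Section 4.2) ask for the extreme points of the set of mixing measures of a given mixture. For spherical mixtures, Theorem 3.1 finds all those with $d(\mu)\leq\kappa+1$. They are the scalar measure and the measures of part 3.
\item Replacing $V$ by $gVg^*$, with $g$ invertible, extends the theorem to elliptical mixtures. No such bound holds for arbitrary mixtures. The matrices $\mathrm{diag}(v,I_{n-2})$, with $v$ of order $2$, form a nonidentifiable family of affine dimension $3$ for every $n$.
\end{enumerate}

\section{A lower bound for compact supports}

In this section and the next, $\nu$ has bounded support and $a$ is the smallest point of that support. Every $\mu\in\M(\nu)$ then has a compact support $K$. We assume that $aI_n\notin K$. This holds in particular if $K$ contains no multiple of $I_n$.

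\head{Theorem 4.1.} Let $V\sim\mu\in\M(\nu)$, where the support $K$ of $\mu$ is compact and $aI_n\notin K$.
\begin{enumerate}
\item There is a point $v\in K$ such that
\begin{equation}\label{LOCAL}
\liminf_{\delta\to0}\ \delta^{-n/2}\Pr(\|V-v\|\leq\delta)<\infty.
\end{equation}
\item Suppose that $V=\Phi(\Theta)$, where $\Phi$ is Lipschitz and $\Theta$ has a density bounded away from zero on a cube or a compact Riemannian manifold of dimension $k$. Then $k\geq n/2$.
\item For $n=2,4,8,16$, neither statement holds with a number larger than $n/2$.
\end{enumerate}

Put $W=V-aI_n$ and $K_0=K-aI_n$. The proof sets two consequences of sphericity against each other. The singular matrices of $K_0$ must be numerous, because their kernels cover $\R^n$. They cannot be too crowded, because the direction of $W^{1/2}Z$ is uniform.

\head{Lemma 4.2.}
\begin{enumerate}
\item The elements of $K_0$ are nonzero and positive semidefinite, and their kernels cover $\R^n$.
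\item There is a constant $C$ such that, for every orthogonal projection $P$ of rank $m$ with $1\leq m\leq n-1$ and every $\delta>0$,
\begin{equation}\label{SMALL}
\Pr\big(\tr(PW)\leq\delta^2\big)\leq C\delta^m.
\end{equation}
\end{enumerate}

\head{Proof.} For a unit vector $s$, the image of the compact set $K$ under $v\mapsto s^*vs$ is the support of $\nu$. So the minimum of $s^*ws$ over $K_0$ is zero. As this holds for all $s$, the elements of $K_0$ are positive semidefinite, and a minimizer $w$ satisfies $ws=0$. They are nonzero by assumption.

For part 2, compactness gives $\gamma>0$ such that every element of $K_0$ has an eigenvalue at least $\gamma^2$. The vector $Y=W^{1/2}Z$ is almost surely nonzero, and its characteristic function $\E(e^{-s^*Ws/2})$ is radial by \eqref{SPH}. Hence $\|PY\|^2/\|Y\|^2$ has the beta law with parameters $m/2$ and $(n-m)/2$. We have
\[
\Pr(\|Y\|\geq\gamma/2\mid W)\geq\Pr(|Z_1|\geq1/2)\geq1/2.
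\]
On the event $\tr(PW)\leq\delta^2$, Markov's inequality gives $\Pr(\|PY\|>2\delta\mid W)\leq1/4$. Therefore
\[
\frac14\Pr\big(\tr(PW)\leq\delta^2\big)\leq\Pr\left(\frac{\|PY\|}{\|Y\|}\leq\frac{4\delta}\gamma\right),
\]
and the last probability is at most a constant times $\delta^m$. \fin

\head{Proof of Theorem 4.1.} Suppose that part 1 fails, so that
\begin{equation}\label{HEAVY}
\lim_{\delta\to0}\delta^{-n/2}\Pr(\|W-w\|\leq\delta)=\infty\qquad\text{for all }w\in K_0.
\end{equation}
Call a set $F\subset K_0$ \emph{large} if the kernels of its elements cover a subset of $S^{n-1}$ of positive outer measure. If a countable union is large, so is one of its terms. By Lemma 4.2, $K_0$ is large. Hence there are integers $j\geq1$ and $1\leq r\leq n-1$ such that the set
\[
F_0=\{w\in K_0\ ;\ \mathrm{rank}\,w=r,\ \text{all positive eigenvalues of $w$ are}\geq1/j\}
\]
is large. With $C$ as in \eqref{SMALL}, put $C_1=C(2nj)^{(n-r)/2}$. By \eqref{HEAVY}, there are a large set $F\subset F_0$ and $\delta_0\in(0,1)$ such that
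\begin{equation}\label{MASS}
\Pr(\|W-w\|\leq\delta^2/2)\geq2C_1\delta^n\qquad\text{for }w\in F,\ 0<\delta\leq\delta_0.
\end{equation}

Let $P_w$ be the orthogonal projection on $\ker w$. For $w,w'\in F$ and a unit vector $s\in\ker w'$ we have $\|ws\|=\|(w-w')s\|\leq\|w-w'\|$. It follows that
\begin{equation}\label{KER}
\|s-P_ws\|\leq j\|w-w'\|,\qquad s^*ws=(s-P_ws)^*ws\leq j\|w-w'\|^2.
\end{equation}
Let $\mathcal N(\delta)$ be the greatest number of points of $F$ whose mutual distances exceed $\delta$. It is finite, and every point of $F$ is within $\delta$ of such a maximal family. By the first inequality in \eqref{KER}, the unit vectors in the kernels of the elements of $F$ are covered by $\mathcal N(\delta)$ sets of the form $\{s\in S^{n-1};\ \|s-P_ws\|\leq j\delta\}$. Each of these sets has measure $O(\delta^r)$, since $I_n-P_w$ has rank $r$. As $F$ is large,
\begin{equation}\label{LOWER}
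\inf_{0<\delta<1}\delta^r\mathcal N(\delta)>0.
\end{equation}

Now let $\delta\leq\delta_0$ and $w\in F$. Suppose that $w_1,\ldots,w_l\in F$ are within $\delta$ of $w$ and have mutual distances exceeding $\delta^2$. The events $\|W-w_i\|\leq\delta^2/2$ are disjoint. The second inequality in \eqref{KER}, applied to the pair $(w_i,w)$, gives $\tr(P_ww_i)\leq nj\delta^2$. So on each of these events
\[
\tr(P_wW)\leq nj\delta^2+\sqrt n\,\delta^2/2\leq2nj\delta^2.
\]
Since $P_w$ has rank $n-r$, inequalities \eqref{MASS} and \eqref{SMALL} give $2lC_1\delta^n\leq C_1\delta^{n-r}$, that is, $l\leq\frac12\delta^{-r}$. Covering $F$ by $\mathcal N(\delta)$ balls of radius $\delta$ centered in $F$, we obtain $\mathcal N(\delta^2)\leq\frac12\delta^{-r}\mathcal N(\delta)$, or
\[
(\delta^2)^r\mathcal N(\delta^2)\leq\frac12\,\delta^r\mathcal N(\delta).
\]
Iterating this from $\delta_0$ contradicts \eqref{LOWER}, and part 1 is proved.

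In part 2, $K$ is the range of $\Phi$, and there is $c>0$ with $\Pr(\|V-v\|\leq\delta)\geq c\delta^k$ for all $v\in K$ and $\delta\leq1$. So \eqref{LOCAL} forces $k\geq n/2$. For part 3, take $V=2I_n+A(\xi)$ with $\xi$ uniform on $S^\kappa=S^{n/2}$. \fin

\vspace{4mm}
The next example shows that \eqref{LOCAL} cannot be turned into a bound on the dimension of a set of full measure. It adapts the packing argument of Wolff (1921).

\head{Example 2.} Let $\mathcal S_0\subset\mathcal S$ be the space of matrices of trace zero, and let $H$ be uniform on $O=\{h\in\mathcal S_0;\ 1<\|h\|<2\}$. The law of $3I_n+H$ is invariant under conjugation by $\mathbb O(n)$, so it belongs to some $\M(\nu)$. By Vitali's covering theorem, $O$ is up to a null set a disjoint union of closed balls, with centers $h_i$ and radii $r_i$. Thus $H=h_N+r_NG$, where $N$ is a random index and $G$ is independent of $N$ and uniform on the unit ball of $\mathcal S_0$. Put
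\[
V=h_N+(3+r_NG_{11})I_n.
\]
This matrix is positive definite because $\|h_i\|+r_i\leq2$. Since $s^*Gs\sim G_{11}$ for every unit vector $s$, the law $\mu$ of $V$ belongs to the same $\M(\nu)$. Its support is compact, and it contains no multiple of $I_n$ because $\|h_i\|>1$. Yet $\mu$ is carried by countably many parallel segments. For $n\geq3$, the points satisfying \eqref{LOCAL} form a $\mu$-null set.

\section{Mixing measures on a closed manifold}

By a \emph{smooth model of dimension} $k\geq1$ we mean a random matrix $V=\Phi(\Theta)$ satisfying \eqref{SPH}, where
\begin{itemize}
\item $\Theta$ has a positive continuous density $\varphi$ on a compact Riemannian manifold $M$ of dimension $k$ without boundary;
\item $\Phi:M\to\mathcal P$ is of class $C^2$, and $aI_n\notin\Phi(M)$.
\end{itemize}
The last condition is automatic if $\Phi$ is an immersion, and in particular for closed submanifolds of $\mathcal P$. Indeed, if $\Phi(\theta)=aI_n$, then all the functions $s^*\Phi s$ are minimal at $\theta$, and the differential of $\Phi$ vanishes there.

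We call the model \emph{nondegenerate} if, for at least one unit vector $s$, the Hessian of $\theta\mapsto s^*\Phi(\theta)s$ is positive definite at all of its global minima.

\head{Theorem 5.1.} Let $n\geq2$.
\begin{enumerate}
\item The least dimension of a nondegenerate smooth model is $\kappa(n)$.
\item Every smooth model has dimension at least $n/2$. A smooth model of dimension $n/2$ exists if and only if $n=2,4,8$ or $16$.
\end{enumerate}

\head{Proof.} The model $V=2I_n+A(\xi)$, with $\xi$ uniform on $S^\kappa$, is an embedded sphere. It is nondegenerate because $s^*Vs=2+\langle\xi,Q(s)\rangle$. This gives both existence statements.

Now take any smooth model of dimension $k$. For a unit vector $s$ put
\[
W(\theta)=\Phi(\theta)-aI_n,\qquad g_s(\theta)=s^*W(\theta)s,\qquad M_s=\{\theta\in M;\ W(\theta)s=0\}.
\]
By Lemma 4.2, $g_s\geq0$, and its zero set $M_s$ is not empty. Consider
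\begin{equation}\label{OMEGA}
\Omega=\lim_{u\to\infty}\left(\frac u{2\pi}\right)^{k/2}\E(e^{-ug_s(\Theta)}).
\end{equation}
If the Hessian of $g_s$ is positive definite at each point of $M_s$, then $M_s$ is finite, and Laplace's method gives
\begin{equation}\label{LAPLACE}
\Omega=\sum_{\theta\in M_s}\frac{\varphi(\theta)}{\sqrt{\det\mathrm{Hess}\,g_s(\theta)}}.
\end{equation}
If the Hessian is singular at some point of $M_s$, we rescale a chart at that point by $\sqrt u$, and Fatou's lemma gives $\Omega=\infty$. By \eqref{SPH}, $\Omega$ does not depend on $s$. So the model is nondegenerate if and only if $\Omega<\infty$, and then \eqref{LAPLACE} holds for \emph{every} unit vector $s$.

To prove the lower bound in part 1, assume that $\Omega<\infty$. We first show that no zero of $g_s$ can disappear as $s$ moves. Fix a unit vector $x$, and let $M_x=\{\theta_1,\ldots,\theta_l\}$. By the implicit function theorem, the $\theta_i$ have disjoint neighbourhoods $U_i$ such that, for $s$ near $x$, the function $g_s$ has exactly one critical point $\theta_i(s)$ in $U_i$. This point is a $C^1$ function of $s$. By compactness, $M_s\subset\{\theta_1(s),\ldots,\theta_l(s)\}$ for $s$ near $x$. The term of \eqref{LAPLACE} attached to $\theta_i(s)$ is positive and continuous in $s$, and the sum over $M_s$ is constant. Hence no term can be missing when $s$ is close enough to $x$. We have proved the following.
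\begin{itemize}
\item[$(*)$] Let $x$ be a unit vector with $W(\theta_0)x=0$. There is a neighbourhood $U$ of $\theta_0$ such that, for all unit vectors $s$ near $x$, the equation $W(\theta)s=0$ has exactly one solution $\theta=\sigma_x(s)$ in $U$. The map $\sigma_x$ is $C^1$.
\end{itemize}

Choose $\theta_0$ such that $W(\theta_0)$ has the largest rank $r$ among the singular values taken by the map $W$. Then $1\leq r\leq n-1$. Put $E=\ker W(\theta_0)$. For a unit vector $x\in E$, let $\T_x$ now denote the image of the differential $d\sigma_x$ at $x$. It is a subspace of the tangent space of $M$ at $\theta_0$. Differentiating $W(\sigma_x(s))s=0$ gives
\begin{equation}\label{DIFF}
dW\big(d\sigma_x(y)\big)\,x=-W(\theta_0)y\qquad\text{for }y\perp x,
\end{equation}
where $dW$ is the differential at $\theta_0$. By uniqueness in $(*)$, $\sigma_x$ is constant on the unit vectors of $E$ near $x$. Together with \eqref{DIFF}, this shows that the kernel of $d\sigma_x$ is exactly $E\cap x^\perp$. So $\dim\T_x=r$, and by \eqref{DIFF} the map $t\mapsto dW(t)x$ is a bijection from $\T_x$ onto $E^\perp$.

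Next, $\T_x$ does not depend on $x$. Let $x'$ be another unit vector of $E$, let $x(\epsilon)$ be a smooth curve in $S^{n-1}$ with $x(0)=x$, and put $\theta(\epsilon)=\sigma_x(x(\epsilon))$. The matrix $W(\theta(\epsilon))$ is singular, so its rank is at most $r$. For small $\epsilon$ its rank is also at least $r$. There is therefore a $C^1$ curve of unit vectors $x'(\epsilon)\in\ker W(\theta(\epsilon))$ with $x'(0)=x'$. Uniqueness in $(*)$ gives $\theta(\epsilon)=\sigma_{x'}(x'(\epsilon))$, so that $\dot\theta(0)\in\T_{x'}$. Thus $\T_x\subset\T_{x'}$, and the two spaces are equal.

Call this common space $\T$. The bilinear map
\[
E\times\T\longrightarrow E^\perp,\qquad(x,t)\mapsto dW(t)x
\]
is nonsingular. By (A) we have $n-r\leq\rho(r)$. Hence $\kappa\leq r=\dim\T\leq k$, which proves part 1.

In part 2, the inequality $k\geq n/2$ comes from Theorem 4.1. Suppose that $k=n/2$. We show that the model is then nondegenerate. Let $W(\theta_0)$ be singular, and let $P$ be the projection on its kernel, of rank $m$. The $C^2$ function $\tr(PW(\theta))$ is nonnegative and vanishes at $\theta_0$. It is therefore at most a constant times the squared distance from $\theta$ to $\theta_0$. This gives $\Pr(\tr(PW(\Theta))\leq\delta^2)\geq c\delta^k$ for small $\delta$, and \eqref{SMALL} forces $m\leq k$.

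So every $W(\theta)$ has rank at least $n-k=k$. By compactness, its $k$-th largest eigenvalue is bounded below by some $\gamma>0$. Averaging over $s$ uniform on $S^{n-1}$, we get
\[
\E(e^{-ug_s(\Theta)})\leq\E(e^{-u\gamma X})=O(u^{-k/2}),
\]
where $X$ has the beta law with parameters $k/2$ and $k/2$. Thus $\Omega<\infty$. Part 1 now gives $\kappa\leq n/2$, and this happens only for $n=2,4,8,16$. \fin

\head{Remarks.}
\begin{enumerate}
\item Outside $n=2,4,8,16$, part 2 gives $k\geq\lfloor n/2\rfloor+1$. Comparing with the table of Section 2, we see that the least dimension of a smooth model, nondegenerate or not, is $\kappa(n)$ for $n=2,3,4,6,7,8,14,15,16$.
\item Degenerate smooth models exist. An example is $V=I_n+UU^*$, with $U$ uniform on $S^{n-1}$ and $n\geq3$. We do not know whether a degenerate model can have dimension smaller than $\kappa(n)$. The first undecided case is $n=5$, $k=3$.
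\end{enumerate}

\section{References}

\bib{Adams, J. F.} (1962) Vector fields on spheres. \textit{Ann. of Math.} \textbf{75}, 603--632.

\bib{Adams, J. F., Lax, P. D. and Phillips, R. S.} (1965) On matrices whose real linear combinations are nonsingular. \textit{Proc. Amer. Math. Soc.} \textbf{16}, 318--322.

\bib{Bachoc, C. and Ehler, M.} (2013) Tight $p$-fusion frames. \textit{Appl. Comput. Harmon. Anal.} \textbf{35}, 1--15.

\bib{Federer, H.} (1969) \textit{Geometric Measure Theory}, Springer, New York.

\bib{Ferus, D.} (1970) Totally geodesic foliations. \textit{Math. Ann.} \textbf{188}, 313--316.

\bib{Hurwitz, A.} (1923) \"Uber die Komposition der quadratischen Formen. \textit{Math. Ann.} \textbf{88}, 1--25.

\bib{Letac, G. and Massam, H.} (2020) Gaussian approximation of Gaussian scale mixtures. \textit{Kybernetika} \textbf{56}, 1063--1080. We follow the numbering of arXiv:1810.02036.

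\bib{Nguyen, N. N. and Nguyen, X.} (2026) Identifiability of infinite location-scale Gaussian mixtures. arXiv:2611.29836.

\bib{Ovsienko, V. and Tabachnikov, S.} (2013) On fibrations with flat fibres. \textit{Bull. Lond. Math. Soc.} \textbf{45}, 625--632.

\bib{Radon, J.} (1922) Lineare Scharen orthogonaler Matrizen. \textit{Abh. Math. Sem. Univ. Hamburg} \textbf{1}, 1--14.

\bib{Wolff, J.} (1921) Sur les s\'eries $\sum A_k/(z-\alpha_k)$. \textit{C. R. Acad. Sci. Paris} \textbf{173}.

\bib{Wood, R.} (1968) Polynomial maps from spheres to spheres. \textit{Invent. Math.} \textbf{5}, 163--168.

\bib{Yakowitz, S. J. and Spragins, J. D.} (1968) On the identifiability of finite mixtures. \textit{Ann. Math. Statist.} \textbf{39}, 209--214.

\bib{Yiu, P.} (1986) Quadratic forms between spheres and the non-existence of sums of squares formulae. \textit{Math. Proc. Cambridge Philos. Soc.} \textbf{100}, 493--504.

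\bib{Yiu, P.} (1994) Quadratic forms between Euclidean spheres. \textit{Manuscripta Math.} \textbf{83}, 171--181.

\end{document}
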